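# Heavy thimbles in complex landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** At complex temperature, the partition function of the pure spherical $p$-spin model is a sum over Lefschetz thimbles with integer weights. We prove that for $p\ge3$ and typical real Gaussian couplings, some of these weights are doubly exponentially large. Fix $\alpha<1/5$ and an energy density strictly between the two thresholds. With probability tending to one, for every argument of the temperature bounded away from $0$ and $\pi$, there are saddles at that energy with weight above $\exp(\exp N^\alpha)$. Their weights change by as much within an angle $e^{-N^\alpha}$, and to exponential order they are as numerous as the real critical points. Beyond the threshold, non-real saddles near the real sphere are on average exponentially rarer than real ones. The large weights make the average phase on the thimbles doubly exponentially small. The proof shows that a typical landscape contains accurate copies, up to added squares, of any prescribed real cubic in $N^\alpha$ variables with coefficients at most $e^{N^\alpha}$.

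---

The standard model of a rugged landscape is the spherical $p$-spin glass [1],

$$
H(z)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^N J_{i_1\cdots i_p}z_{i_1}\cdots z_{i_p},\qquad p\ge3,
$$

with independent real standard Gaussian couplings, on the sphere $S=\{z\in\mathbb R^N:z\cdot z=N\}$. Its critical points have been counted by first and second moments [2–4]. Their mean number at energy density $\epsilon$ grows at the exponential rate

$$
\Sigma(\epsilon)=\frac12\log(p-1)-\frac{p-2}{4(p-1)}\epsilon^2-I(\epsilon),
\qquad
I(\epsilon)=\int_2^{\max(2,|\lambda|)}\sqrt{x^2/4-1}\,dx .
$$

Here $\lambda=2\epsilon/\epsilon_{\rm th}$, and $\epsilon_{\rm th}=2\sqrt{(p-1)/p}$ is the threshold. The limiting Hessian spectrum has a gap when $|\epsilon|>\epsilon_{\rm th}$ and none otherwise.

In this paper we study the topology of $H$ on the complex sphere $X=\{z\in\mathbb C^N:z\cdot z=N\}$, where its critical points are called saddles. Let $\beta=|\beta|e^{i\theta}$. The gradient lines of $\operatorname{Re}\beta H$ that ascend from a saddle $\sigma$ form its thimble $\mathcal J_\sigma$. Those that descend form its antithimble $\mathcal K_\sigma$, which lies over the ray $H(\sigma)-e^{-i\theta}\mathbb R_+$. If $\Omega$ is the holomorphic form extending the uniform probability measure on $S$, then [7, 8]

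$$
Z(\beta)=\int_Se^{-\beta H}\Omega=\sum_\sigma n_\sigma(\theta)\int_{\mathcal J_\sigma}e^{-\beta H}\Omega,
\tag{1}
$$

where the *weight* $n_\sigma(\theta)$ is the intersection number of $\mathcal K_\sigma$ with $S$. This holds away from the finitely many exceptional angles at which two distinct critical values differ by a real multiple of $e^{-i\theta}$. At those angles we define $|n_\sigma|$ as a limit from the right. Weights change only at Stokes points, where a gradient line joins two saddles.

There are two reasons to ask how these weights behave. The practical one is that (1) is a leading proposal for treating sign problems [9]. It is known that thimbles can cancel one another [10]. Methods for finding the weights in several variables are recent [11, 12], and the numerical method of [11] treats $n_\sigma\in\{0,\pm1\}$ as the generic case.

The other reason concerns the landscape itself. Kent-Dobias and Kurchan [5] counted the complex saddles, asked for the topology of their gradient lines, and predicted that the threshold would govern it. In [6] they argued, nonrigorously, that Stokes points proliferate among gapless saddles and are suppressed among gapped ones. We prove the proliferation throughout the interior of the gapless range of real energies. We also find an obstruction to using (1) that, to our knowledge, has not been anticipated: a single weight can have superpolynomially many digits.

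**Theorem 1.** *Fix $p\ge3$, $|\epsilon|<\epsilon_{\rm th}$, $0<\alpha<1/5$ and $0<\theta_0<1$. With probability tending to one, the following holds simultaneously for all $\theta$ with $|\sin\theta|\ge\theta_0$. There are an angle $\theta'$ with $|\theta-\theta'|\le e^{-N^\alpha}$ and at least $e^{N\Sigma(\epsilon)-o(N)}$ non-real saddles $\sigma$ such that $|\operatorname{Im}\sigma|\le1$, $|H(\sigma)-N\epsilon|\le1$, and*

$$
|n_\sigma(\theta)|\ge\exp(\exp N^\alpha),\qquad
\big||n_\sigma(\theta)|-|n_\sigma(\theta')|\big|\ge\exp(\exp N^\alpha).
$$

The count is optimal, and it fails beyond the threshold, where $I>0$. Both facts follow from an annealed bound of the kind computed in [5, 6].

**Proposition 2.** *For all $\epsilon\in\mathbb R$ and $\delta>0$ there is $\eta>0$ such that, for large $N$, the mean number of non-real saddles with $|\operatorname{Im}\sigma|^2\le\eta N$ and $|H(\sigma)/N-\epsilon|\le\eta$ is at most $e^{N[\Sigma(\epsilon)-I(\epsilon)+\delta]}$.*

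The severity of a sign problem is measured by the average phase of the integrand.

**Corollary 3.** *Fix $p,\alpha,\theta_0$ as in Theorem 1, and $\beta_0>0$. With probability tending to one, for all $0<|\beta|\le\beta_0$ with $|\sin\theta|\ge\theta_0$ and $\theta$ not exceptional,*

$$
\frac{|Z(\beta)|}{\sum_\sigma|n_\sigma|\int_{\mathcal J_\sigma}|e^{-\beta H}\Omega|}\le\exp(-\exp N^\alpha).
$$

The original contour does far better at most angles. Indeed, $\max_S|H|=O(N)$ with high probability, and the mean of $\log|Z|$ over a circle $|\beta|=\text{const}$ is at least $\log Z(0)=0$. The average phase on $S$ is therefore at least $e^{-KN}$ outside a set of angles of measure $O(1/K)$. Passing to thimbles turns an exponential sign problem into a doubly exponential one.

Behind Theorem 1 is a universality property of the gapless landscape.

**Theorem 4.** *Fix $p\ge3$, $|\epsilon|<\epsilon_{\rm th}$ and $0<\alpha<1/5$, and put $L=N^\alpha$. Let $P=P_N$ be deterministic real polynomials of degree at most three, in at most $L$ variables, with coefficients bounded by $e^L$. With probability tending to one, there are at least $e^{N\Sigma(\epsilon)-o(N)}$ holomorphic embeddings $\chi$ of the ball $\{|(x,y)|\le e^L\}\subset\mathbb C^{N-1}$ into $X$ such that*

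$$
H(\chi(x,y))=h_\chi+c_\chi\Big[P(x)+\sum_j\pm y_j^2+R_\chi(x,y)\Big],\qquad |R_\chi|\le e^{-L}.
$$

*Here $h_\chi$ is real and $c_\chi\ge e^{-O(L)}$. The embeddings commute with conjugation and have disjoint images of diameter at most one, on which $|H-N\epsilon|\le1$.*

We first show that a weight can be computed locally and survives perturbation. We then construct a cubic with enormous weights, and finally prove Theorem 4. The construction uses the Picard–Lefschetz formula [13] and the familiar encoding of a computation by quadratic equations, as in Mnëv's universality theorem [14]. The second-moment argument builds on Subag's [3]. Constants may depend on the fixed parameters.

Almost surely all saddles are nondegenerate, and the projective hypersurfaces $H=0$ and $z\cdot z=0$ meet transversally. By the theorems of Sard and Bertini, these properties fail only within a proper algebraic set of couplings. Transversality bounds the gradient of $H|_X$ below by a multiple of $|z|^{p-1}$ at infinity. Hence $H$ is a locally trivial fibration away from its critical values.

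Let $W$ be holomorphic on $X$ or on an open subset of $\mathbb C^d$, and real at real points. Let $\sigma$ be a nondegenerate critical point. A *disc* at $\sigma$ with direction $\zeta\in\mathbb C$ is a smooth map $D$ from the closed unit ball of $\mathbb R^d$ (with $d=N-1$ for $X$) such that

$$
D(0)=\sigma,\qquad W(D(v))=W(\sigma)-\zeta|v|^2 .
$$

We require that its image contain no other critical point, and that $W(\sigma)$ and $W(\sigma)-\zeta$ lie strictly on opposite sides of the real axis. The boundary then misses the real locus. The *weight* of $D$ is the absolute value of its intersection number with that locus.

**Lemma 5.** *Every disc for $H$ at $\sigma$ with $\zeta\in e^{-i\theta}\mathbb R_+$ has weight $|n_\sigma(\theta)|$.*

*Proof.* Suppose first that $\theta$ is not exceptional. In Morse coordinates with $H=H(\sigma)-\zeta\,z\cdot z$, the derivative $dD(0)$ lies in $O(d,\mathbb C)$, which retracts onto $O(d)$. A small level sphere of $D$ therefore represents the vanishing cycle, up to sign. So does the corresponding level sphere of $\mathcal K_\sigma$.

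Over the rest of the segment, $H$ is a trivial fibration $F\times[0,1]$. A class in $H_d(F\times[0,1],F\times\{0,1\})$ is determined by its boundary in $F\times\{0\}$. The remaining parts of $D$ and $\mathcal K_\sigma$ are thus homologous up to sign, relative to two fibres that miss $S$. Their intersection numbers with $S$ agree up to sign.

For exceptional $\theta$, rotate $\zeta$ slightly by flowing along a vector field $v$ with $dH(v)=i(H-H(\sigma))$. Such a field exists near the disc: use $iz/2$ in Morse coordinates and a partition of unity. The weight does not change. ∎

The exponentially many other saddles thus play no role once we have a disc. We call a disc in $\mathbb C^d$ *$L$-stable*, for $L\ge2$, if:

- Its image lies in the ball of radius $e^L$, and $|W|\le e^L$ on the $e^{-L}$-neighbourhood of the image.
- $\|(\partial\partial W(\sigma))^{-1}\|\le e^L$, and $|\partial W(z)|\ge e^{-L}|z-\sigma|$ on the image.
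- Both $W(\sigma)$ and $W(\sigma)-\zeta$ are at distance at least $e^{-L}$ from $\mathbb R$.

**Lemma 6.** *Each of the following operations takes an $L$-stable disc to an $O(L)$-stable disc with the same direction and weight. The constants do not depend on the dimension.*

*(a) Adding $\sum_j\pm y_j^2$ in any number of new variables.*

*(b) Applying a real polynomial automorphism which, like its inverse, is bounded by $e^{O(L)}$ on an $e^{-O(L)}$-neighbourhood of the corresponding disc.*

*(c) Adding a holomorphic function $R$, real at real points, with $|R|\le e^{-CL}$ on the $e^{-L}$-neighbourhood, where $C$ is a large absolute constant.*

*Two discs at the same critical point are taken to discs at the same critical point.*

*Proof.* For (a), use $(v,w)\mapsto(D(v),(c_jw_j)_j)$ with $\pm c_j^2=-\zeta$. Since $\zeta$ is not real, each line $c_j\mathbb R$ crosses $\mathbb R$ once, transversally. Part (b) follows from Cauchy's estimates.

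For (c), put $W_s=W+sR$ for $0\le s\le1$. By Cauchy's estimates, there is $r=e^{-O(L)}$ such that the Hessian of $W_s$ is within $e^{-L}/2$ of $\partial\partial W(\sigma)$ on the ball $B(\sigma,2r)$. So $W_s$ has exactly one critical point $\sigma_s$ there, within $e^{-CL+O(L)}$ of $\sigma$. On that ball, integration along segments gives

$$
\partial W_s(z)=B_s(z)(z-\sigma_s),\qquad R(z)-R(\sigma_s)=g_s(z)\cdot(z-\sigma_s),
$$

with $B_s$ symmetric and $\|B_s^{-1}\|\le2e^L$. Set $v_s=-B_s^{-1}g_s$ there. Outside $B(\sigma,r)$ we have $|\partial W_s|\ge e^{-O(L)}$ on an $e^{-O(L)}$-neighbourhood of the disc, and we set

$$
v_s=-(R-R(\sigma_s))\,\overline{\partial W_s}/|\partial W_s|^2 .
$$

Glue the two fields by a cutoff. The result satisfies $dW_s(v_s)=R(\sigma_s)-R$, $v_s(\sigma_s)=\dot\sigma_s$ and $|v_s|\le e^{-CL+O(L)}$. For large $C$, its flow keeps the disc in this neighbourhood and conserves $W_s-W_s(\sigma_s)$. We obtain a homotopy of discs whose boundaries have non-real values, so the weight is constant. The bounds just stated give stability. ∎

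We now construct the cubic. Write $F_j$ for the Fibonacci numbers, with $F_1=F_2=1$.

**Theorem 7.** *Fix $0<\theta_0<1$, let $m$ be a large integer, and put $L=\log m$. There is a real cubic in $O(L)$ variables, with coefficients at most $e^{O(L)}$, with the following property. Whenever $|\sin\theta|\ge\theta_0$, there are $\theta'$ with $|\theta-\theta'|\le4m^{-3}$ and two $O(L)$-stable discs at one critical point, with directions in $e^{-i\theta}\mathbb R_+$ and $e^{-i\theta'}\mathbb R_+$. Their weights are $2F_{2m-1}$ and $2F_{2m+1}$, in some order.*

*Proof.* The idea is to make a straight segment in the energy plane drive an elliptic curve many times around a figure eight. We do this first with an entire function.

*The path.* Fix $\omega=e^{i\vartheta}$ with $\sin\vartheta\ge\theta_0/2$. Put $s_*=2\pi m+\pi/2$ and

$$
U(s)=\Big[2+\frac{(s-\pi/2)(s_*-s)}{s_*^2}\Big]\sin s+\frac{4i}{\theta_0}\sin2s .
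$$

On $[0,s_*]$ we have $|U'|\ge c$. The $j$th lobe, $j\pi\le s\le(j+1)\pi$, starts and ends at $0$. For even $j$ it runs clockwise in the right half-plane, and for odd $j$ counterclockwise in the left. Lobe $0$ passes through $2$. Lobes $1,\dots,2m-1$ encircle $-2$ and $2$ alternately, at distance at least $c/m$. The path ends halfway along lobe $2m$, at $U(s_*)=2$.

With $\bar U(s)=\overline{U(\bar s)}$ and $\kappa=m^{-A}$, define the real entire function

$$
u(t)=U(s)+\bar U(\tilde s),\qquad s=\kappa e^{t/\omega},\quad \tilde s=\kappa e^{\omega t}.
$$

Let $r_*=\log(s_*/\kappa)$. Within bounded distance of the segment $\omega[-1,r_*]$ we have $|\tilde s|\le C\max(\kappa,s_*e^{-2r_*\sin^2\vartheta})$. Choose the constant $A$ so that this is $O(m^{-6})$. By Rouché's theorem there is $t_*=\omega r_*+O(m^{-7})$ with $u(t_*)=2$.

For $m^{-3}\le|\delta|\le2m^{-3}$, put $\zeta=(r_*+1)e^{i(\vartheta+\delta)}$. The segment from $t_*$ to $t_*-\zeta$ crosses the real axis at a point $t_0=o(1)$, where $u=o(1)$. At its point $\tau=t_*-\rho e^{i(\vartheta+\delta)}$,

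$$
s=s_*e^{-\rho}\big(1-i\delta\rho+O(m^{-5})\big).
$$

Thus $u(\tau)=U(s_*e^{-\rho})+O(m^{-2})$, so $u(\tau)$ retraces the figure eight backwards and winds as it does along lobes $2m-1,\dots,1$. On lobe $0$, the variable $s$ passes $\pi/2$ at distance at least $cm^{-3}$, on a side determined by the sign of $\delta$. That lobe therefore encloses $2$ for exactly one sign of $\delta$.

Along the whole segment,

$$
|u(\tau)+2|\ge c/m,\qquad |u(\tau)-2|\ge e^{-O(L)}|\tau-t_*|,\qquad |u'(\tau)|\ge c\kappa .
\tag{2}
$$

The first two bounds follow from the description of the path. For the third, write $\tau=\omega r+o(1)$, so that

$$
u'(\tau)/s=\bar\omega U'(s)+(1+o(1))\,\omega\bar U'(\tilde s)\,e^{(\omega^2-1)r}.
$$

For $r$ above a large constant the first term dominates. For bounded $r$ this is $a+\bar a e^{(\omega^2-1)r}+o(1)$, where $a=\bar\omega(2+8i/\theta_0)$. The two terms have different moduli if $r\ne0$, and their sum is $2\operatorname{Re}a\ge4$ if $r=0$. Compactness gives (2).

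*The cycle.* Let $h(x,y)=y^2-x^3+3x$, with critical points $(\pm1,0)$ and critical values $\pm2$. Over a bounded set of values, punctured at $\pm2$, the level curves truncated at a large $|x|$ form a bundle of one-holed tori. Transport the circle that vanishes at $(1,0)$ along our path, starting in Morse coordinates. This gives a smooth map $K$ from the unit ball of $\mathbb R^2$ into a fixed compact subset of $\mathbb C^2$, with

$$
K(0)=(1,0),\qquad h(K(v))=u(t_*-\zeta|v|^2).
$$

On the curve $h=0$, let $\gamma_-$ and $\gamma_+$ be the cycles over $[-\sqrt3,0]$ and $[0,\sqrt3]$. They vanish at $-2$ and $2$ respectively, and they meet once. The left and right lobes turn in opposite senses. By the Picard–Lefschetz formula, for suitable orientations they act on coordinates in the basis $(\gamma_-,\gamma_+)$ by

$$
\begin{pmatrix}1&1\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\1&1\end{pmatrix}.
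$$

We start from $(0,1)$ and reach $(F_{2m},F_{2m-1})$ after lobe $1$. If lobe $0$ encloses $2$, this becomes $(F_{2m},F_{2m+1})$.

The real curve $h=u(t_0)$, oriented by $dx\,dy/dh$, consists of an oval and an unbounded branch. In the compactified torus these are disjoint circles on which that holomorphic form has positive periods. They are therefore homologous, and their sum is $\pm2\gamma_-$. The intersection number of the transported circle with the real curve is thus $\pm2F_{2m-1}$ for one sign of $\delta$ and $\pm2F_{2m+1}$ for the other.

*The disc.* Consider

$$
W_\vartheta(x,y,t,\ell)=t+\ell\,[h(x,y)-u(t)],
$$

which has the critical point $\sigma=(1,0,t_*,1/u'(t_*))$. Let $\eta=e^{-CL}$ with $C$ large, and write $u[\tau,t]=(u(t)-u(\tau))/(t-\tau)$. For $(v,w)\in\mathbb R^2\times\mathbb C$ in the unit ball, put

$$
\tau=t_*-\zeta|v|^2,\quad e=\eta w,\quad \mu=-\zeta\bar w/\eta,\qquad
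D(v,w)=\Big(K(v),\ \tau+e,\ \frac{1-\mu}{u[\tau,\tau+e]}\Big).
$$

By (2) the denominator has modulus at least $e^{-O(L)}$. Substitution gives

$$
W_\vartheta\circ D=\tau+e\mu=t_*-\zeta(|v|^2+|w|^2).
$$

Suppose $D(v,w)$ is real. Then $\tau$ is within $O(\eta)$ of $t_0$, and $u(\tau)=h(K(v))$ is real. Since $u$ is real and injective there, $\tau=t_0$. Then $e$ and $\mu$ are real, so $e\mu=-\zeta|w|^2$ forces $w=0$.

Near these points $\tau=u^{-1}(h(x,y))$, and $(x,y,e,\mu)$ are real coordinates whose Jacobian has constant sign. In them, $D$ is the product of $K$ with a plane transverse to $\mathbb R^2$. The weight of $D$ is therefore the absolute intersection number computed above.

We check stability. The Hessian at $\sigma$ has blocks $\ell\,\partial\partial h$ and $\left(\begin{smallmatrix}-\ell u''&-u'\\-u'&0\end{smallmatrix}\right)$, whose inverses are bounded by $e^{O(L)}$. At a point $z$ of the disc,

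$$
|z-\sigma|\le e^{O(L)}\big(|w|+|\tau-t_*|+|K(v)-(1,0)|\big),
\qquad
|\partial_\ell W_\vartheta|\ge e^{-O(L)}|w|.
$$

This gives the required gradient bound when $|\mu|\ge1/2$. Otherwise $|\ell|\ge e^{-O(L)}$, so $|\partial_{x,y}W_\vartheta|$ is at least $e^{-O(L)}$ times the distance from $K(v)$ to $\{(\pm1,0)\}$. By (2), that distance controls both $|K(v)-(1,0)|$ and $|\tau-t_*|$ up to a factor $e^{O(L)}$. The remaining conditions are immediate, and $D$ is $O(L)$-stable.

*All angles at once.* Make $\vartheta$ a fifth variable, and consider

$$
W_\vartheta(x,y,t,\ell)+2(R/M)^2(1-\cos M\vartheta),\qquad M=7m^3,\quad R=e^{C'L}.
$$

Let $\vartheta_j=2\pi j/M$ satisfy $\sin\vartheta_j\ge\theta_0/2$. In the coordinate $y'=R(\vartheta-\vartheta_j)$, this function is $W_{\vartheta_j}+y'^2+O(e^{O(L)}/R)$ near the discs. For large $C'$, Lemma 6 transfers all of them.

By conjugation it suffices to treat $\sin\theta<0$. Choose $j$ with $\delta=-\theta-\vartheta_j\in[m^{-3},2m^{-3}]$. The discs with offsets $\delta$ and $-\delta$ have the required directions and weights.

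*Reduction to degree three.* Our function is built from a bounded number of exponentials and arithmetic operations. On $e^{-O(L)}$-neighbourhoods of the discs, each exponential has argument of modulus at most $e^{O(L)}$ and real part at most $O(L)$. Replace each $e^z$ by $(1+2^{-n}z)^{2^n}$, where $n=\lceil C''L\rceil$. The error is at most $2^{-n}e^{O(L)}$, so Lemma 6(c) applies for large $C''$.

We obtain a real polynomial $\widehat W(\mathbf x)$ in five variables. Repeated squaring computes it by a program

$$
w_i=Q_i(\mathbf x,w_1,\dots,w_{i-1}),\qquad 1\le i\le g=O(L),\qquad w_g=\widehat W,
$$

with $\deg Q_i\le2$ and coefficients at most $e^{O(L)}$. The intermediate polynomials come in conjugate pairs $G,\bar G$. Replacing each pair by $(G+\bar G)/2$ and $(G-\bar G)/2i$ makes the $Q_i$ real.

Near the discs all intermediate values are at most $e^{O(L)}$. Sufficiently small errors are also amplified by at most $e^{O(L)}$. Indeed, a chain of $n$ squarings starting from $a$ amplifies them by $O(2^n\max(1,|a|^{2^n}))$, and there are boundedly many chains and other steps.

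Define the cubic

$$
P(\mathbf x,w,\mu)=w_g+\sum_{i=1}^g\mu_i(w_i-Q_i).
$$

The substitution $e_i=w_i-Q_i$ is a triangular automorphism. In these coordinates $w_g=\widehat W+\sum_ie_iT_i$, where $T_i=\int_0^1(\partial_{e_i}w_g)(\mathbf x,se)\,ds$. Now put $e_i=\eta'(y_i+y_i')$ and $\mu_i+T_i=(y_i-y_i')/\eta'$. Then

$$
P=\widehat W(\mathbf x)+\sum_i(y_i^2-y_i'^2).
$$

For sufficiently small $\eta'=e^{-O(L)}$, the amplification bound shows that this automorphism satisfies Lemma 6(b). Parts (a) and (b) finish the proof. ∎

*Proof of Theorem 1, given Theorem 4.* Take $m=2\lceil\exp N^\alpha\rceil$, and apply Theorem 4 to this cubic with an exponent $\alpha'\in(\alpha,1/5)$. Since $\log m=o(N^{\alpha'})$, Lemma 6 transfers all the discs to every copy. By Lemma 5, for each admissible $\theta$ every copy contains a saddle with

$$
\{|n_\sigma(\theta)|,|n_\sigma(\theta')|\}=\{2F_{2m-1},2F_{2m+1}\}.
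$$

Both numbers and their difference exceed $e^{m/2}$. The saddle is non-real because its energy is non-real. ∎

It remains to find the copies. The polynomial $f(x)=N^{-1/2}H(\sqrt Nx)$ is a standard Gaussian vector in $\operatorname{Sym}^p\mathbb R^N$ with the tensor norm, and we study it on the unit sphere. Every condition we impose on it will be linear, which reduces the second moment to the following estimate.

**Lemma 8.** *Let $U,U'\subset\mathbb R^N$ have equal dimension. Let $M$ be the matrix of inner products between orthonormal bases of them, and suppose $\|M\|<1$. Let $E\subset\operatorname{Sym}^{p-1}U\cdot\mathbb R^N$ and $E'\subset\operatorname{Sym}^{p-1}U'\cdot\mathbb R^N$ be subspaces, with principal cosines $c_i$. Then*

$$
1-c_i^2\ge(1-\|M\|^2)^{p^2}.
$$

*The joint density at $(y,y')$ of the projections of $f$ on $E$ and $E'$, divided by the product of the marginal densities, is*

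$$
\prod_i(1-c_i^2)^{-1/2}\,e^{(\|y\|^2+\|y'\|^2-\|g\|^2)/2}
\le\prod_i(1-c_i^2)^{-1/2}\,e^{\langle y,y'\rangle},
$$

*where $g$ is the shortest tensor with these projections.*

*Proof.* There is a linear map making $U$ and $U'$ orthogonal whose squared condition number is $(1+\|M\|)/(1-\|M\|)$. Since $2(p-1)>p$, its $p$th tensor power makes $E$ and $E'$ orthogonal. The sum and difference of two principal vectors then have images of equal length, so

$$
\frac{1+c_i}{1-c_i}\le\Big(\frac{1+\|M\|}{1-\|M\|}\Big)^p .
$$

Write $\|M\|=\tanh x$ and use $\cosh px\le(\cosh x)^{p^2}$ to get the first claim. The density formula is the usual Gaussian one, and the inequality is $\|g-y-y'\|^2\ge0$. ∎

We also use three facts about a GOE matrix of size $N$, normalized to have limiting spectrum $[-2,2]$.

- With probability tending to one, its eigenvalue counting function is uniformly within $N^{1/4}$ of the semicircular one [16].
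- The mean number of eigenvalues in an interval of length $\ell$ is $O(N\ell)$ [17].
- A fixed deviation of the empirical measure from the semicircle has probability at most $e^{-cN^2}$ [18].

The logarithmic potential of the semicircle at $\lambda$ is $\lambda^2/4-1/2-I(\epsilon)$.

*Proof of Theorem 4.* We first remove the linear term. Write $P=P(0)+P_1+P_2+P_3$ in homogeneous parts, add a variable $s$, and consider

$$
sP_1+P_2+P_3+R^2(2s^3-3s^2)/3,\qquad R=e^{6L}.
$$

At $s=1+y/R$ this equals $P(x)+y^2+\text{const}+o(e^{-L})$ on the ball of radius $e^L$. Add a multiple of $x\cdot x+s^2$, with coefficient at most $e^{-4L}$, so that every eigenvalue of the quadratic part has modulus at least $e^{-5L}$. Then divide by a factor $e^{O(L)}$.

We obtain $Q=Q_2+Q_3$ in $k\le L+1$ variables, with $\|Q_2\|,\|Q_3\|\le e^{-L}$ and $\|Q_2^{-1}\|\le e^{O(L)}$. It suffices to find copies of $Q$ on a ball of radius $e^{CL}$ with accuracy $e^{-CL}$, for a given constant $C$.

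*Good flags.* Let $B$ be the manifold of flags $b=(\sigma,V)$, where $\sigma$ is now a real unit vector and $V\subset\sigma^\perp$ has dimension $k$. Take orthonormal coordinates $x_0$ along $\sigma$ and $x_1,\dots,x_k$ along $V$. Define the orthogonal subspaces

$$
\begin{aligned}
C_b&=\operatorname{span}\{x_0^{p-1}x_j\ (j\ge1),\ \ x_0^{p-2}x_ix_j\ (1\le i\le k<j)\},\\
R_b&=\operatorname{span}\{x_0^p,\ \ x_0^{p-2}x_ix_j,\ \ x_0^{p-3}x_ix_jx_l\ \ (1\le i,j,l\le k)\}.
\end{aligned}
$$

Both $C_b$ and $B$ have dimension $d_B=N-1+k(N-1-k)$. The spherical Hessian at $\sigma$ is $\sqrt{p(p-1)N}\,A$, where

$$
A=\frac G{\sqrt N}-\sqrt{\frac p{(p-1)N}}\,f(\sigma)
$$

and $G$ is a GOE matrix with off-diagonal variance one, independent of the value and gradient at $\sigma$. The condition $f\perp C_b$ says that $\sigma$ is critical and that $A=A_V\oplus A_\perp$ preserves $V$.

Expand $f$ in the chart $\xi\mapsto(\sqrt{1-\xi\cdot\xi},\xi)$. The $R_b$-component of $f$ is linearly equivalent, with polynomial distortion, to the triple formed by $f(\sigma)$ and the quadratic and cubic Taylor terms on $V$. Let $\rho=e^{-C_0L}$ with $C_0$ large. Let $\nu_b$ be the uniform law on the ball of radius $\rho^2$ in $R_b$ about the triple $(\sqrt N\epsilon,\rho Q_2,Q_3)$, averaged over $O(V)$. Its support is within $e^{-L/2}$ of

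$$
f_b=\sqrt N\epsilon\Big(x_0^p+\frac p2x_0^{p-2}\sum_{i=1}^kx_i^2\Big).
$$

Its density $\psi_b$ with respect to the Gaussian law therefore satisfies

$$
\log\psi_b\le\tfrac12\|f_b\|^2+O(k^3L)=N\epsilon^2/2+kN\lambda^2/4+o(N).
\tag{3}
$$

Call $b$ *good* if $f\perp C_b$, the $R_b$-component of $f$ is in the support of $\nu_b$, and

$$
\|f\|\le N^p,\qquad\|A_\perp^{-1}\|\le N^2,\qquad
\big|\log|\det A_\perp|-N(\lambda^2/4-1/2)\big|\le\sqrt N .
\tag{4}
$$

For a good flag, the eigenvalues of $A_V$ have modulus between $e^{-O(L)}$ and $e^{-L}$. Hence $\sigma$ determines $V$, and we also call $\sigma$ good. No other critical point lies within $e^{-O(L)}$ of $\pm\sigma$.

Every good flag gives a copy. In a suitable orthonormal basis of $V$, put $\xi_V=\rho x$ and $\xi_\perp=\rho^{3/2}Ty$. Here $T$ is a real matrix of polynomially bounded norm that brings the transverse quadratic term to $\sum\pm y_j^2$. Taylor's theorem gives

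$$
f=f(\sigma)+\rho^3\Big[Q(x)+\sum_j\pm y_j^2+O\big(N^{O(1)}\rho^{1/2}(1+|x|+|y|)^4\big)\Big].
$$

For large $C_0$ this has the required accuracy, and the image is within $e^{-L}$ of $\sigma$. We must show that there are many well-separated good points.

*First moment.* The section sending $b$ to the $C_b$-component of $f$ has a block-triangular derivative at its zeros, with Jacobian

$$
\operatorname{Jac}=N^{d_B/2}(p-1)^{(N-1)/2}\,|\det A|\prod_{a\in\operatorname{spec}A_V}|\det(A_\perp-a)| .
$$

The Kac–Rice formula in its coarea form [15, Ch. 13] states that for measurable $\Xi\ge0$ vanishing where $\operatorname{Jac}=0$,

$$
\mathbb E\sum_{b:\,f\perp C_b}\frac{\Xi(b,f)}{\operatorname{Jac}}
=(2\pi)^{-d_B/2}\int_B\mathbb E[\Xi\mid f\perp C_b]\,db .
$$

The analogous formula holds for pairs, with their joint Gaussian density, wherever the conditions are linearly independent. Define

$$
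Y=\sum_{b\ \rm good}w_b,\qquad w_b=\frac{(2\pi)^{d_B/2}\,\psi_b}{\operatorname{vol}(B)\operatorname{Jac}} .
$$

Then $\mathbb EY$ is the probability of (4) when the $C_b$-component is zero, the $R_b$-component has law $\nu_b$, and the rest of $f$ is Gaussian. Under this law $A_\perp$ is a shifted GOE matrix of size $N-1-k$. The second GOE fact excludes eigenvalues within $N^{-2}$ of zero. The first, after integration by parts, gives the determinant condition. Thus $\mathbb EY\to1$.

The volume of $B$ is that of the sphere times that of the Grassmannian, so Stirling's formula gives $\log\operatorname{vol}B=\frac12d_B\log(2\pi e/N)+O(k^2\log N)$. With (3) and (4), every good flag satisfies

$$
\begin{aligned}
\log w_b&\le N\Big[\frac{\epsilon^2}2+\frac{k\lambda^2}4-\frac{k+1}2-\frac12\log(p-1)-(k+1)\Big(\frac{\lambda^2}4-\frac12\Big)\Big]+o(N)\\
&=-N\Sigma(\epsilon)+o(N).
\end{aligned}
\tag{5}
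$$

The terms of order $kN$ cancel because $I(\epsilon)=0$. This is how the threshold enters.

*Pairs of points.* Consider good points $\tau\ne\pm\sigma$ with overlap $q$. Put $t=q^{p-2}$ and $T=1+q^2+\dots+q^{2p-4}$. On the great circle through them, $f$ has covariance $\cos^p\phi$. Conditioning on the difference of the two derivatives along this circle leaves $f(\sigma)+f(\tau)$ with variance

$$
2\Big[1+q^p-\frac{pq^{2p-2}(1-q^2)}{1-q^p+(p-1)q^{p-2}(1-q^2)}\Big]=\frac2{1-\Gamma},
\qquad
\Gamma=\frac{(T-1)t}{(1+t)(T+(p-1)t)} .
$$

Apply Lemma 8 to the values and gradients at the two points. By this variance formula and Cauchy–Schwarz, the exponent in the density ratio is at most $N\epsilon^2\max(\Gamma,0)+o(N)$. There are $N-2$ principal cosines equal to $|q|^{p-1}$. The other two contribute $e^{o(N)}$, since $1-q^2\ge e^{-O(L)}$.

The overlap of uniform points has density proportional to $(1-q^2)^{(N-3)/2}$, and (4) bounds both determinants. By Kac–Rice, the mean number of good pairs with overlap in a set $\mathcal I$ that satisfy an event $\mathcal B$ is therefore at most

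$$
e^{2N\Sigma(\epsilon)+o(N)}\sup_{q\in\mathcal I}e^{N\Psi(q)}\,\mathbb P_q(\mathcal B),
\qquad
\Psi=\epsilon^2\max(\Gamma,0)-\tfrac12\log T .
\tag{6}
$$

Here $\mathbb P_q(\mathcal B)$ is the largest conditional probability of $\mathcal B$, given that both points are critical with prescribed values within one of $\sqrt N\epsilon$. For $t\ge0$, $\Psi$ is the two-point exponent of [3].

If $t<0$, then $\Gamma\le0$. If $t\ge0$, then $(p-1)t\le T\le p-1$, and

$$
\epsilon_{\rm th}^2\,t(T+1)\le(1+t)(T+(p-1)t),
$$

because this inequality is linear in $T$ and holds at both endpoints. In all cases

$$
\Psi\le\frac{T-1}{T+1}-\frac12\log T .
$$

So $\Psi\le0$, and $\Psi$ is bounded away from zero when $q$ is. Also $\Psi(1)=-\Sigma(\epsilon)<0$.

*Second moment.* Fix a small $\delta>0$. For good flags $b=(\sigma,V)$ and $b'=(\tau,V')$, let

$$
\mu=\max(|q|,\,|\Pi_V\tau|,\,|\Pi_{V'}\sigma|),
$$

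where $\Pi$ denotes orthogonal projection. By (5), the pairs with $\tau=\pm\sigma$ contribute $o(1)$ to $\mathbb EY^2$. By (5) and (6), so do the other pairs with $|q|>\delta$.

Next suppose that $|q|\le\delta$ and $|\Pi_V\tau|>\delta$. Let $e$ be the unit tangent at $\sigma$ pointing towards $\tau$. There is then a unit vector $v$ with

$$
|Av|\le e^{-L},\qquad|v\cdot e|>\delta .
\tag{7}
$$

Under the conditioning in (6), the block $A'$ of $A$ on $\{\sigma,\tau\}^\perp$ is a GOE matrix shifted by $\lambda+o(1)$. The column $a$ coupling it to $e$ is independent of $A'$. For small $\delta$, its entries are independent centred Gaussians of variance at least $1/(2N)$.

Let $\Pi$ be the spectral projection of $A'$ on $[-\eta,\eta]$. Since $|\lambda|<2$, outside an exponentially small event we have $\operatorname{rank}\Pi\ge c\eta N$ and $|\Pi a|^2\ge c\eta/4$, with $c$ independent of small $\eta$. Applying $\Pi$ to $Av$ gives $|v\cdot e|\,|\Pi a|\le\eta+e^{-L}$, which contradicts (7) for small $\eta$. By (5) and (6), these pairs contribute $o(1)$. The same holds with the two flags exchanged.

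There remain the pairs with $\mu\le\delta$. Put $U=\mathbb R\sigma\oplus V$, $U'=\mathbb R\tau\oplus V'$, $r=k+1$ and $\mathcal Z=U+U'$. Let $M$ be as in Lemma 8, with index $0$ corresponding to $\sigma$ and $\tau$. The space $E=C_b\oplus R_b$ splits into a part of dimension $O(k^3)$ inside $\operatorname{Sym}^p\mathcal Z$ and the transverse part $x_0^{p-2}U\otimes\mathcal Z^\perp$. The same is true of $E'=C_{b'}\oplus R_{b'}$.

For each direction in $\mathcal Z^\perp$, the transverse parts have overlap matrix $\Phi$ given, for $i,j\ge1$, by

$$
\begin{gathered}
\Phi_{00}=q^{p-1},\qquad \Phi_{i0}=\sqrt{p-1}\,q^{p-2}M_{i0},\qquad\Phi_{0j}=\sqrt{p-1}\,q^{p-2}M_{0j},\\
\Phi_{ij}=q^{p-2}M_{ij}+(p-2)q^{p-3}M_{i0}M_{0j}.
\end{gathered}
$$

Thus $\|\Phi\|\le C\delta\le1/2$, and the Frobenius norms satisfy $\|\Phi\|_F\le C\mu\|M\|_F$.

Almost surely no such pair has $U\cap U'\ne0$. Indeed, this condition has codimension $N-2r+1$ in $B\times B$, whereas $\|\Phi\|<1$ gives $\dim(C_b\cap C_{b'})=O(k^2)$. The tensors orthogonal to $C_b+C_{b'}$ for some such pair therefore form a semialgebraic set of positive codimension. So we may assume $\|M\|<1$.

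Put $\Lambda=\sigma\sigma^T+\frac p2\Pi_V$, and define $\Lambda'$ likewise. The inner product $\langle f_b,f_{b'}\rangle$ is $N\epsilon^2$ times a convex combination of

$$
q^{p-2}\operatorname{tr}\Lambda\Lambda',\qquad q^{p-3}\,\tau^T\Lambda\Lambda'\sigma,\qquad q^{p-4}(\tau^T\Lambda\tau)(\sigma^T\Lambda'\sigma),
$$

where the last term is absent for $p=3$. Each term is $O(\mu\|M\|_F^2)$. Lemma 8 now bounds the density ratio on the supports of $\nu_b$ and $\nu_{b'}$ by

$$
\mathcal R(M)=(1-\|M\|^2)^{-Ck^3}\exp\big(CN\mu\|M\|_F^2+o(1)\big).
$$

The weights $w_b$ cancel the Jacobians in Kac–Rice. The remaining contribution to $\mathbb EY^2$ is therefore at most the mean of $\mathcal R(M)\mathbf 1_{\mu\le\delta}$ over two independent uniform flags.

For such flags, $M$ is an $r\times r$ corner of a Haar orthogonal matrix. Its density is proportional to $\det(1-MM^T)^{(N-2r-1)/2}$ [19]. Integrating over entries of size $1/(r\sqrt N)$ shows that the normalizing factor is at most $e^{Ck^2\log N}$. For small $\delta$, the density times $\mathcal R$ is then at most

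$$
e^{Ck^2\log N}\det(1-MM^T)^{N/4}\le e^{Ck^2\log N-N\|M\|_F^2/4}.
$$

The region $N\|M\|_F^2>k^2\log^2N$ thus contributes $o(1)$.

On its complement $k^3\|M\|^2\to0$, since $\alpha<1/5$, so

$$
\mathcal R\le\exp\big(C\mu k^2\log^2N+o(1)\big).
$$

By concentration on the sphere, $\mu$ is $O(\sqrt{k/N})$ with a Gaussian upper tail at scale $N^{-1/2}$. As $k^{5/2}N^{-1/2}\log^2N\to0$, this last bound has mean $1+o(1)$.

We have shown that $\mathbb EY^2\le1+o(1)$, so $Y\to1$ in probability. By (5), there are at least $e^{N\Sigma(\epsilon)-o(N)}$ good points with probability tending to one.

*Separation.* Join two good points if their overlap is at least $1-1/N$. By (6), the value $\Psi(1)=-\Sigma(\epsilon)$ and Markov's inequality, there are at most $e^{N\Sigma(\epsilon)+o(N)}$ edges with high probability. By Turán's theorem, a graph with $n$ vertices and $n'$ edges has an independent set of size at least $n^2/(n+2n')$. This leaves $e^{N\Sigma(\epsilon)-o(N)}$ good points whose copies are disjoint. ∎

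We turn to the upper bound on the count, and then to the sign problem.

*Proof of Proposition 2.* Write a non-real point of the unit complex sphere as $z=e_0\cosh t+ie_1\sinh t$, with $e_0,e_1$ orthonormal and $0<t\le\sqrt\eta$. After integration over the frame, the volume element is $(2\pi e/N)^Ne^{O(\eta N)+o(N)}t^{N-2}dt$.

Each of the $N-2$ components $g_j$ of $\partial f/\sqrt p$ orthogonal to $e_0,e_1$ has $\mathbb Eg_j^2=1$ and $\mathbb E|g_j|^2=(\cosh2t)^{p-1}$. These components are independent, and each has density $e^{O(\eta)}/(2\pi t\sqrt{p-1})$ at zero.

Let $F(\phi)=f(e_0\cos\phi+e_1\sin\phi)$, which is independent of the $g_j$. As $t\to0$, the pair $(\operatorname{Re}F'(it),\operatorname{Im}F'(it)/t)$ tends to $(F'(0),F''(0))$. The last gradient component thus has density $O(1/t)$ at zero. The conditional variance of $\operatorname{Re}f(z)$ tends to

$$
\operatorname{Var}(F(0)\mid F''(0))=\frac{2p-2}{3p-2}.
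$$

The energy window therefore has conditional probability at most $\exp(-N[\frac{3p-2}{4(p-1)}\epsilon^2-o_\eta(1)])$, where $o_\eta(1)\to0$ as $\eta\to0$.

Since $f$ is real, its gradient vanishes at both $\phi=\pm it$. The row of the normalized Hessian $A$ along this circle is thus $O(N^Ct\|f\|)$. If $A'$ is the transverse block, Hadamard's inequality and the rank-one determinant formula give

$$
|\det A|^2\le\eta^{-1}N^Ct^2(1+\|f\|)^4\det(A'A'^\dagger+\eta).
$$

Apart from its shift, $A'$ is a linear combination of $p-1$ normalized GOE matrices $G_0,\dots,G_{p-2}$ that are independent of the conditioning. In the energy window,

$$
\|A'-(G_0-\lambda)\|\le C\sqrt\eta\,\big(1+\max_l\|G_l\|\big).
$$

Use the third GOE fact and the Gaussian tails of these norms. They show that in the window every fixed $L^j$ norm of the last determinant is at most $\exp(2N[\lambda^2/4-1/2-I(\epsilon)+o_\eta(1)])$. The conditional moments of $\|f\|$ are polynomial in $N$.

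Insert these bounds into Kac–Rice, whose Jacobian is $((p-1)N)^{N-1}|\det A|^2$. Separate the factors by Hölder's inequality, taking $j$ large and then $\eta$ small. The powers of $t$ leave the integrable factor $t\,dt$. Up to an arbitrarily small error, the exponential rate is

$$
1+\frac12\log(p-1)+2\Big(\frac{\lambda^2}4-\frac12-I(\epsilon)\Big)-\frac{3p-2}{4(p-1)}\epsilon^2=\Sigma(\epsilon)-I(\epsilon).\qquad∎
$$

*Proof of Corollary 3.* Take a saddle $\sigma$ from the proof of Theorem 1, with $\epsilon=0$ and an exponent $\alpha'\in(\alpha,1/5)$. Stability of its disc and the bound on $c_\chi$ show that its inverse Hessian has norm at most $e^N$. By (4), the derivatives of $H$ nearby are polynomially bounded, and $|Z(\beta)|\le e^{N^C}$.

On a ball of radius $e^{-2N}$ about $\sigma$, the nonlinear part of the gradient flow has Lipschitz constant much smaller than the gap of its symmetric linear part. By the local unstable manifold theorem, $\mathcal J_\sigma$ contains a Lipschitz graph over a ball of radius $e^{-3N}$. On this piece $|H|\le2$. The thimble is Lagrangian, so $|\Omega|$ is at least $e^{-CN}$ times its volume element there. This one saddle therefore contributes at least $\exp(\exp N^{\alpha'}-CN^2)$ to the denominator. ∎

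These results concern rare saddles, which are nondegenerate but nearly flat in many directions. They have the full complexity $\Sigma(\epsilon)$, but we have not shown that a typical saddle has a large weight, and we do not claim that the exponent $1/5$ is optimal. Beyond the threshold we have bounded the number of non-real saddles near the sphere, but not their weights. The natural next questions are whether the weights there stay below $e^{N^C}$, and how many saddles far from the real sphere enter (1) at all.

---

[1] A. Crisanti and H.-J. Sommers, Z. Phys. B **87**, 341 (1992).

[2] A. Auffinger, G. Ben Arous and J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math. **66**, 165 (2013).

[3] E. Subag, *The complexity of spherical p-spin models: a second moment approach*, Ann. Probab. **45**, 3385 (2017).

[4] E. Subag and O. Zeitouni, *Concentration of the complexity of spherical pure p-spin models at arbitrary energies*, arXiv:2109.03163.

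[5] J. Kent-Dobias and J. Kurchan, *Complex complex landscapes*, arXiv:2012.06299.

[6] J. Kent-Dobias and J. Kurchan, *Analytic continuation over complex landscapes*, arXiv:2204.06072.

[7] F. Pham, *Vanishing homologies and the n variable saddlepoint method*, Proc. Sympos. Pure Math. **40**, part 2, 319 (1983).

[8] E. Witten, *Analytic continuation of Chern–Simons theory*, arXiv:1001.2933.

[9] A. Alexandru, G. Başar, P. F. Bedaque and N. C. Warrington, *Complex paths around the sign problem*, arXiv:2007.05436.

[10] S. Lawrence, *Sign problems in quantum field theory: classical and quantum approaches*, arXiv:2006.03683.

[11] Y. Shoji and K. Trailović, *Stable evaluation of Lefschetz thimble intersection numbers: towards real-time path integrals*, arXiv:2510.06334.

[12] S. Crew and J. Feldbrugge, *Asymptotic evaluation of multidimensional oscillatory integrals*, arXiv:2610.22767.

[13] V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko, *Singularities of Differentiable Maps*, Vol. II (Birkhäuser, 1988).

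[14] N. E. Mnëv, in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math. **1346**, 527 (1988).

[15] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation* (Springer, 1998).

[16] L. Erdős, H.-T. Yau and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math. **229**, 1435 (2012).

[17] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, *Matrix regularizing effects of Gaussian perturbations*, Commun. Contemp. Math. **19**, 1750028 (2017).

[18] G. Ben Arous and A. Guionnet, *Large deviations for Wigner's law and Voiculescu's non-commutative entropy*, Probab. Theory Related Fields **108**, 517 (1997).

[19] M. L. Eaton, *Group Invariance Applications in Statistics* (IMS, 1989), Ch. 7.
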